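\documentclass[12pt]{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Communication Cost of Distributed Systems]{The Communication Cost of Solving Tree Based Distributed Systems of Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65F10, 68Q11; Secondary: 68W15, 60B20}
\keywords{Kaczmarz method, distributed linear equations, communication complexity, condition number}

\begin{abstract}
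The distributed Kaczmarz algorithm solves a linear system with one equation at each node of a tree by passing estimates along the edges. We determine how many bits must cross a given edge, among all randomized protocols, when the other edges are unrestricted. Suppose the system is consistent, has $d$ unknowns and $d$ singular values in $[1/\kappa,1]$, and has its solution in the unit ball, and suppose every node is to learn the solution to within $\epsilon\le 1/8$. If the smaller side of the edge holds $k\le d$ equations, we prove that the answer is
\[ d+\min\{\kappa\sqrt{kd},\,kd\}, \]
up to a factor polylogarithmic in $d\kappa/\epsilon$. The upper bound improves on both Chebyshev iteration and transmission of the equations, by as much as a power of $d$. The lower bound makes no assumption on the content of the messages or the number of rounds. We also show that on trees of bounded degree, for $\kappa\le d$, Chebyshev iteration by dispersion and pooling minimizes the load on the busiest edge, up to logarithmic factors.
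\end{abstract}
\maketitle

\section{Introduction}

The Kaczmarz method \cite{K-37} solves $A\vec{x}=\vec{b}$ by visiting the equations in turn and projecting the current estimate onto the solution set of each. A step involves a single equation, so the method adapts well to networks. Hegde, Keinert and Weber \cite{HKW} placed one equation at each node of a rooted tree. In their algorithm an estimate is \emph{dispersed} from the root and updated at every node that it passes, and the results are \emph{pooled} back at the root. They proved convergence, and they studied the effect of errors, including those made when messages are compressed to save communication. This leaves a basic question. How much does an edge of the tree have to carry, if we may use any algorithm at all?

Let the system have $d$ unknowns and condition number $\kappa$, and consider an edge with $k\le d$ equations on its smaller side. Ignoring logarithms, there are two evident strategies. We can iterate: with Chebyshev acceleration, about $\kappa$ rounds of dispersion and pooling suffice, and the edge carries $\kappa$ vectors of length $d$. Or we can send the equations themselves, and the edge carries $k$ vectors. We prove that the number of vectors that is both necessary and sufficient is
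\[ 1+\min\bigl\{\kappa\sqrt{k/d},\ k\bigr\}, \]
up to logarithmic factors, for consistent systems with a unique solution that every node must learn, and with no limit on the other edges. Thus iteration is optimal on an edge that has a fixed fraction of $d$ equations on each side, as long as $\kappa\le d$. On edges nearer the leaves, both strategies can be wasteful by a power of $d$. The precise statement is Theorem \ref{Th:main}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\mathcal{N}(T)$, $\mathcal{R}(T)$ for the kernel and range of $T$. An \emph{isometry} is a matrix with orthonormal columns. Arrows are reserved for vectors of the distributed system itself. Logarithms are natural. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from one occurrence to the next.

Spaces of complex matrices are regarded as real Euclidean spaces with the inner product $\operatorname{Re}\tr(X^*Y)$, whose norm we write $|X|$. A \emph{GUE matrix} is a standard Gaussian vector in the $n^2$-dimensional space of $n\times n$ Hermitian matrices. We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information, and use their standard properties \cite{CT}. For a random vector $\xi$ of real dimension $\nu$ and a random variable $\cF$,
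\begin{equation}\label{Eq:D}
\cD(\xi\mid\cF)=\tfrac{\nu}{2}\log 2\pi+\tfrac12\E|\xi|^2-h(\xi\mid\cF)
\end{equation}
is the mean relative entropy of the conditional law of $\xi$ with respect to the standard Gaussian law.

\subsection{Distributed Protocols}
The tree has $m\ge d\ge 3$ nodes, and node $v$ holds one equation $\vec{a}_v\cdot\vec{x}=b_v$ in $\C^d$. The row $\vec{a}_v$ may be zero. We call the system \emph{$\kappa$-admissible} if it is consistent, all $d$ singular values of $A$ lie in $[1/\kappa,1]$, and its solution $\vec{x}^S$ satisfies $\|\vec{x}^S\|\le 1$.

The nodes know the tree and the numbers $d,\kappa,\epsilon$. They share a source of randomness, and may carry out any measurable computation. A protocol \emph{has accuracy $\epsilon$} if, for every $\kappa$-admissible system, with probability at least $2/3$ all nodes output vectors within $\epsilon$ of $\vec{x}^S$. As usual, the direction of the next bit on an edge, and whether there is one, must be determined by the shared randomness and the earlier bits on that edge.

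Removing an edge $e$ splits the tree into a \emph{small side} and a \emph{large side}, the latter having at least $m/2$ nodes. Put
\[ k=\min\{d,\ \text{the number of nodes on the small side}\}. \]
We define $\cC_e$ to be the least $c$ for which some protocol of accuracy $\epsilon$ never sends more than $c$ bits across $e$. The other edges are unrestricted, so each side acts as a single processor. The sequence of bits that cross $e$ is the \emph{transcript}.

Two elementary devices will be used throughout. By rounding coordinates, a vector of norm $O(1)$ in $\C^j$ can be sent to accuracy $\eta\le1$ with $O(j\log(2j/\eta))$ bits. Also, if more than half of a list of vectors lie within $\eta$ of $z$, then some member is within $2\eta$ of more than half of the list, and any such member is within $3\eta$ of $z$. We call the choice of such a member \emph{majority selection}. Applied to $O(\log(2/\beta))$ independent runs of a procedure, it raises the probability of success from $2/3$ to $1-\beta$.

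\subsection{Related Work}
Over-relaxed versions of the algorithm of \cite{HKW} are studied in \cite{Borgard}, and network solvers with quantized messages in \cite{LYSA}. These papers analyze particular iterations.

Lower bounds that grow like a power of $\kappa$ are known when the algorithm is restricted. Arjevani and Shamir \cite{AS} bound the number of rounds under a structural assumption on the vectors that may be formed. The papers \cite{BHSW,DEM,Shamir} bound the number of matrix-vector products. Neither model covers a node that sees its equations in full and may send any function of them.

The study of unrestricted protocols for optimization goes back to Tsitsiklis and Luo \cite{TL}, whose bound has the form $d\log(1/\epsilon)$. Alistarh and Korhonen \cite{AK} extended it to many machines. Vempala, Wang and Woodruff \cite{VWW} proved that exact solution of a system with $L$-bit entries requires order $d^2L$ bits, with no restriction on the condition number. Ghadiri et al.\ \cite{GLPSWY} gave improved protocols for regression, and lower bounds in which $\kappa$ enters through its logarithm. Montanaro and Shao \cite{MS} obtained powers of $\kappa$, without a factor $d$, for sampling from the solution. We know of no earlier lower bound of the form $d\kappa^{a}$, $a>0$, for unrestricted protocols, and of no earlier determination of the dependence on $k$.

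Our protocol follows a pattern from sequential optimization, in which a stochastic solver for a regularized problem is placed inside an accelerated proximal iteration \cite{FGKS,BB,CJST}. The point here is that a stochastic step costs only $O(\log d)$ bits and has variance $O(k)$. Our lower bound rests on the difficulty of predicting an inner product, as in the Gap-Hamming problem \cite{CR}. Lemma \ref{L:variance} is a variant, for conditionally independent vectors, of the Fisher information bound of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. The system in Subsection \ref{ssec:detect} borrows two ideas. One is that a half-line equation has a solution for each eigenvalue of a given sign, as with domain wall fermions \cite{Kaplan}. The other is that a half-line can be discretized with few points on a geometric scale \cite{Newman,IDK}.

\section{Analysis of the Communication Cost for Tree Based Distributed Systems of Equations}

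This section is devoted to the following theorem.

\begin{theorem}\label{Th:main}
For every tree with $m\ge d\ge3$ nodes, every edge $e$, every $\kappa\ge1$ and every $0<\epsilon\le1/8$,
\[ \frac{d+\min\{\kappa\sqrt{kd},kd\}}{C\log^{23}d}\ \le\ \cC_e\ \le\ C\bigl(d+\min\{\kappa\sqrt{kd},kd\}\bigr)\log^4\frac{d\kappa}{\epsilon}. \]
\end{theorem}

We have not tried to optimize the powers of the logarithms. The upper bound is proved in Subsection \ref{ssec:upper}. The lower bound takes three steps. In Subsection \ref{ssec:detect} we build a system from two $n\times n$ GUE matrices $H,H'$. Its condition number is about $n$, and its solution is correlated with $\tr(HH')$. In Subsection \ref{ssec:entropy} we show that such a correlation requires about $n^2$ bits of information on $H$ and $H'$. We also show how to hide each of these matrices in a product of two $N\times n$ matrices, one on each side of the edge, so that this information costs about $nN$ bits. In Subsection \ref{ssec:lower} we combine many such systems, with $N/n$ about $d/k$. Subsection \ref{ssec:busiest} treats all edges at once.

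\subsection{The Upper Bound}\label{ssec:upper}

We need two lemmas. The first is the Chebyshev semi-iteration \cite{GV}, with an allowance for errors.

\begin{lemma}\label{L:cheb}
Let $\cP y=y^S+T(y-y^S)$, where $\|y^S\|\le1$ and $T$ is Hermitian with $0\le T\le(1+s^{-2})^{-1}I$ for some $s>0$. Put $q=\lceil(1+s)\log(8/\epsilon)\rceil$. Then $y^S$ can be found to within $\epsilon/2$ from $q$ evaluations of $\cP$, each with error at most $\epsilon/(8q^2)$, at points within distance $2$ of $y^S$.
\end{lemma}

\begin{proof}
Let $\zeta=1+s^{-2}$, and let $c_j$ be the value at $\zeta$ of the $j$th Chebyshev polynomial. Set $y_0=0$, $y_1=\cP y_0$, and
\[ y_{j+1}=y_{j-1}+\omega_j(\cP y_j-y_{j-1}),\qquad \omega_j=2\zeta c_j/c_{j+1}\le2. \]
With exact evaluations, the vectors $c_j(y_j-y^S)$ satisfy the Chebyshev recurrence in the matrix $\zeta T$, which has norm at most $1$. An error introduced in $y_i$ reaches $y_j$ multiplied by $c_i/c_j\le1$ and by the Chebyshev polynomial of the second kind of degree $j-i$ in $\zeta T$, which has norm at most $q$. Hence $\|y_j-y^S\|\le1/c_j+\epsilon/4$ for $j\le q$. Finally, $c_q\ge\frac12(1+1/s)^q\ge4/\epsilon$.
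\end{proof}

\begin{lemma}\label{L:sketch}
Let the small side hold an isometry $U$ and the large side an isometry $V$, each with $d$ rows and at most $k$ columns. Put $M=U^*V$ and $\tau=\sqrt{k/d}$. Suppose the system
\begin{equation}\label{Eq:saddle}
\tau y+M^*u=f_1,\qquad -My+\tau u=f_2
\end{equation}
has a solution of norm at most $1$, where the large side knows $f_1$ and the small side knows $f_2$. Then, with $O(d\log d\,\log(2/\beta))$ bits, the large side can estimate $y$ and the small side can estimate $u$ so that the combined error is at most $1/8$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Write Equation (\ref{Eq:saddle}) as $(\tau I+\Omega)z=f$, where $\Omega$ is skew-Hermitian, and let $z^S$ be the solution. The two sides maintain the two blocks of $z_j=(y_j,u_j)$, starting from $0$. At each step they draw a shared uniform vector $g\in\{\pm1\}^d$ and exchange the numbers $[g\cdot Uu_j]$ and $[g\cdot Vy_j]$. Here $[\cdot]$ rounds the real and imaginary parts to neighboring integers, randomly and without bias. They form
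\[ w_j=\bigl([g\cdot Uu_j]\,V^*g,\ -[g\cdot Vy_j]\,U^*g\bigr), \]
and obtain $z_{j+1}$ from $z_j-\gamma(\tau z_j+w_j-f)$ by projecting each block onto its unit ball. The step size $\gamma$ is chosen below. A step costs $O(\log d)$ bits.

Given $z_j$, the mean of $w_j$ is $\Omega z_j$. Khintchine's inequality gives $\E\|V^*g\|^4\le3k^2$ and $\E|g\cdot Uu_j|^4\le3$, and rounding adds variance at most $1/2$. The other block is treated in the same way, so $\E\|w_j\|^2\le7k$. Since $\|f\|\le2$, we get $\E\|\tau z_j+w_j-f\|^2\le40k$. The projection does not increase the distance to $z^S$, and $\Omega$ is skew-Hermitian. Therefore
\[ \E\|z_{j+1}-z^S\|^2\le(1-2\gamma\tau)\,\E\|z_j-z^S\|^2+40k\gamma^2. \]
With $\gamma=\tau/(Ck)$, the mean square error is below $10^{-4}$ after $O(k/\tau^2)=O(d)$ steps. The error is then at most $1/40$ with probability at least $2/3$. Each side applies majority selection to its own block, which gives a combined error of at most $3\sqrt2/40<1/8$.
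\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{Th:main}]
Let $A_1\vec{x}=\vec{b}_1$ be the equations of the small side and $A_2\vec{x}=\vec{b}_2$ those of the large side. Let $U$ and $V$ be isometries with ranges $\mathcal{R}(A_1^*)$ and $\mathcal{N}(A_2)$. Since $A_1$ is injective on $\mathcal{N}(A_2)$, both have at most $k$ columns. The small side knows $u^S=U^*\vec{x}^S$. The large side knows the solution $\vec{x}_0$ of minimal norm of its own equations, and $\vec{x}^S=\vec{x}_0+Vy^S$ with $\|y^S\|\le1$. For $M=U^*V$ we have
\[ \|My\|\ge\|A_1Vy\|=\|AVy\|\ge\|y\|/\kappa. \]
It suffices for the large side to find $y^S$ to within $\epsilon/2$, since it can then send a rounded estimate of $\vec{x}^S$. Put $\ell=\log(d\kappa/\epsilon)$.

In the first protocol, the small side sends $U$ and $u^S$ to accuracy $\eta=\epsilon/(8\kappa)$, using $O(kd\ell)$ bits. The large side solves the perturbed version of $U^*(\vec{x}_0+Vy)=u^S$ by least squares. The perturbed matrix has smallest singular value at least $1/(2\kappa)$, and the residual at $y^S$ is at most $2\eta$. So the error is at most $\epsilon/2$.

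In the second protocol, given a vector $\bar y$ at the large side, let $\cP\bar y$ be the $y$-block of the solution of Equation (\ref{Eq:saddle}) with $f_1=\tau\bar y$ and $f_2=U^*\vec{x}_0-u^S=-My^S$. Eliminating $u$ gives
\[ \cP\bar y-y^S=\tau^2(M^*M+\tau^2I)^{-1}(\bar y-y^S). \]
Thus Lemma \ref{L:cheb} applies with $s=\tau\kappa$. When $\|\bar y-y^S\|\le2$, the solution $z^S$ of Equation (\ref{Eq:saddle}) has norm at most $4$.

We evaluate $\cP\bar y$ by iterative refinement. Suppose the sides hold $z=(y,u)$ with $\|z-z^S\|\le r$. By exchanging rounded copies of $Uu$ and $\vec{x}_0+Vy$, they compute their blocks of the residual with combined error at most $\tau r/8$. Since $\|(\tau I+\Omega)^{-1}\|\le1/\tau$, the system with this right-hand side has a solution within $r/8$ of $z^S-z$, and so of norm at most $2r$. Lemma \ref{L:sketch}, rescaled, finds it to within $r/4$. Adding this correction halves the error bound.

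One evaluation needs $O(\ell)$ refinements, starting from $z=0$ and $r=4$. Choose $\beta$ so that the failure probabilities of all refinements sum to at most $1/3$; then $\log(2/\beta)=O(\ell)$. A refinement costs $O(d\ell^2)$ bits, and there are $O((1+\tau\kappa)\ell)$ evaluations. The total is $O((d+\kappa\sqrt{kd})\ell^4)$. We use whichever of the two protocols is cheaper.
\end{proof}

\subsection{A System That Detects the Scale of a Random Matrix}\label{ssec:detect}

In this subsection $n$ is a sufficiently large integer, and we reset $\tau=1/(n\log^2n)$. Let $t_1,\dots,t_J$ list the integer powers of $2$ in $[\tau/2,4]$, each repeated $\lceil2\log n\rceil$ times. Put $v_j=\sqrt{2t_j}$. Let $K$ be the lower triangular $J\times J$ matrix with $K_{jj}=t_j$ and $K_{ij}=v_iv_j$ for $i>j$. Then
\[ K+K^*=vv^*,\qquad J=O(\log^2n),\qquad \|K\|\le\|v\|^2=O(\log n). \]
One may think of $K$ as differentiation on a half-line, up to sign, and of $v^*x$ as the boundary value of $x$. For real $\lambda$ define
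\[ \phi(\lambda)=\min\bigl\{\|(K+\lambda I)x\|^2+\tau^2\|x\|^2:\ x\in\C^J,\ v^*x=1\bigr\}>0. \]

\begin{lemma}\label{L:phi}
We have $\phi(\lambda)\ge2\lambda$ for $\lambda>0$, and $\phi(\lambda)\le\tau^2/|\lambda|$ for $-4\le\lambda<0$.
\end{lemma}

\begin{proof}
Let $a=\sqrt{\lambda^2+\tau^2}$. From $K+K^*=vv^*$ we obtain
\[ \|(K+\lambda I)x\|^2+\tau^2\|x\|^2=\|(K-aI)x\|^2+(a+\lambda)|v^*x|^2, \]
which gives the first claim. For the second, take $x=(K^*+aI)^{-1}v$. Then $(K-aI)x=-\beta v$, where
\[ \beta=1-v^*x=\frac{\det(K^*+aI-vv^*)}{\det(K^*+aI)}=\prod_j\frac{a-t_j}{a+t_j}. \]
Since $\tau\le a\le5$, some listed power of $2$ lies in $[a/2,a]$, and so $|\beta|\le3^{-2\log n}$. For large $n$,
\[ \phi(\lambda)\le a+\lambda+\frac{\beta^2\|v\|^2}{(1-\beta)^2}\le\frac{\tau^2}{2|\lambda|}+\frac{\tau^2}{8}\le\frac{\tau^2}{|\lambda|}. \qedhere \]
\end{proof}

Let $F$ be the distribution function of the semicircle law on $[-2,2]$, and put
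\[ \delta=(\log n)/n,\qquad p=\lfloor nF(1-2\delta)\rfloor. \]
For an $n\times n$ Hermitian matrix $M$ define
\begin{align*}
\Phi(M)&=\min\{x^*\phi(M)x:\ x\in\C^n,\ x_1=1,\ x_2=\dots=x_p=0\},\\
\psi(M)&=\min\{1,\tau/\Phi(M)\}.
\end{align*}

We first check that $\psi(M)$ can be read off from a linear system. Let $P$ be the orthogonal projection of $\C^J\otimes\C^n$ onto the complement of the vectors $v\otimes e_2,\dots,v\otimes e_p$. For any $n\times n$ matrix $M$ put
\[ \cA(M)=\begin{pmatrix}\tau I&-P(K^*\otimes I+I\otimes M)\\(K\otimes I+I\otimes M)P&\tau I\end{pmatrix},\qquad f=\begin{pmatrix}v\otimes e_1\\0\end{pmatrix}. \]
This matrix has size $2Jn$, and
\begin{equation}\label{Eq:affine}
\cA(M)=\cA(0)+\cA_1(I_{2J}\otimes M)\cA_2,
\end{equation}
where $\cA_1=\left(\begin{smallmatrix}0&-P\\I&0\end{smallmatrix}\right)$ and $\cA_2=\left(\begin{smallmatrix}P&0\\0&I\end{smallmatrix}\right)$ have norm $1$.

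\begin{lemma}\label{L:system}
If $M$ is Hermitian, then $\|\cA(M)^{-1}\|\le1/\tau$ and
\[ f^*\cA(M)^{-1}f=\tau/\Phi(M). \]
\end{lemma}

\begin{proof}
The norm bound holds because $\cA(M)-\tau I$ is skew-Hermitian. Let $K_M=K\otimes I+I\otimes M$ and $f_1=v\otimes e_1\in\mathcal{R}(P)$. Eliminating the second block gives
\[ f^*\cA(M)^{-1}f=\tau f_1^*(PK_M^*K_MP+\tau^2I)^{-1}f_1. \]
The right side is $\tau$ divided by the minimum of $\|K_My\|^2+\tau^2\|y\|^2$ over all $y\in\mathcal{R}(P)$ with $f_1^*y=1$. In terms of $x=(v^*\otimes I)y$, the constraints say that $x_1=1$ and $x_2=\dots=x_p=0$. Diagonalizing $M$ shows that the minimum over $y$ with $x$ fixed is $x^*\phi(M)x$.
\end{proof}

We use the following published facts. Let $Z$ be a GUE matrix, and let $N_t$ count the eigenvalues of $Z/\sqrt n$ that are at most $t$. Then
\begin{equation}\label{Eq:GUE}
\sup_{t\in\mathbb{R}}|\E N_t-nF(t)|\le C,\qquad \sup_{|t|\le3/2}\Var N_t\le C\log n.
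\end{equation}
These are due to G\"otze and Tikhomirov \cite{GT} and to Gustavsson \cite{Gus}; both are stated in this form in \cite[Section 1.1]{Dal}. Also, $\|Z\|\le\frac52\sqrt n$ with probability tending to $1$ \cite[Theorem 7]{Dal}.

\begin{lemma}\label{L:detect}
Let $H,H'$ be independent GUE matrices. There is a number $\sigma\in[1,2]$, depending only on $n$, such that $M=\sigma(H+H')/\sqrt{2n}-I$ satisfies
\[ \bigl|\E[\psi(M)\tr(HH')]\bigr|\ge\frac{n}{16\log n}. \]
\end{lemma}

\begin{proof}
The matrices $Z=(H+H')/\sqrt2$ and $Z'=(H-H')/\sqrt2$ are independent GUE matrices. Let $M_\sigma=\sigma Z/\sqrt n-I$ and $g(\sigma)=\E\psi(M_\sigma)$. We will show that $g(1)\ge0.9$ and $g(1+4\delta)\le0.2$.

For either value of $\sigma$, let $\lambda_i$ be the eigenvalues of $M_\sigma$. Let $E_-$ and $E_+$ be its spectral subspaces for $(-\infty,-\delta]$ and $[\delta,\infty)$, with dimensions $n_-$ and $n_+$. By Equation (\ref{Eq:GUE}), an interval of length $s\ge\delta$ contains $O(ns)$ eigenvalues on average. Summing over dyadic intervals and using Markov's inequality, we get
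\begin{equation}\label{Eq:recip}
\sum_{|\lambda_i|\ge\delta}1/|\lambda_i|\le Cn\log n
\end{equation}
with probability at least $0.99$. Next, $F(1)$ lies in $(0.8,0.81)$ and $F'(1)>1/4$, while $(1+\delta)/(1+4\delta)=1-3\delta+O(\delta^2)$. So Equation (\ref{Eq:GUE}) and Chebyshev's inequality show that, with probability tending to $1$, we have $\|M_\sigma\|\le4$, $n_\pm\ge n/10$, and
\[ n_-\ge p\quad\text{if }\sigma=1,\qquad n_+\ge n-p+1\quad\text{if }\sigma=1+4\delta. \]
We condition on eigenvalues with all these properties. The eigenvectors still form a Haar distributed orthonormal basis.

Let $\sigma=1$. The subspace $\mathcal{Y}=\{x:x_2=\dots=x_p=0\}$ meets $E_-$ nontrivially. Choose a uniformly random unit vector $x$ in the intersection. By unitary invariance, $x$ is uniform on the sphere of $\mathcal{Y}$, so $|x_1|^2\ge1/(100n)$ with probability at least $0.99$. Given $E_-$ and $x$, the eigenvectors in $E_-$ form a Haar distributed basis of that space. By Lemma \ref{L:phi} and Equation (\ref{Eq:recip}),
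\[ \E\,x^*\phi(M_\sigma)x=\frac1{n_-}\sum_{\lambda_i\le-\delta}\phi(\lambda_i)\le C\tau^2\log n. \]
Hence, with overall probability at least $0.9$,
\[ \Phi(M_\sigma)\le\frac{x^*\phi(M_\sigma)x}{|x_1|^2}\le Cn\tau^2\log n=\frac{C\tau}{\log n}\le\tau. \]
This gives $g(1)\ge0.9$.

Let $\sigma=1+4\delta$. Now $E_+$ meets the span of $e_1,\dots,e_p$ nontrivially. Choose a uniformly random unit vector $w$ in the intersection. In the same way, $|w_1|^2\ge1/(100n)$ with probability at least $0.99$, and
\[ \E\,w^*\phi(M_\sigma)^{-1}w=\frac1{n_+}\sum_{\lambda_i\ge\delta}\frac1{\phi(\lambda_i)}\le C\log n. \]
Every $x$ allowed in the definition of $\Phi$ satisfies
\[ |w_1|^2=|w^*x|^2\le\bigl(w^*\phi(M_\sigma)^{-1}w\bigr)\bigl(x^*\phi(M_\sigma)x\bigr). \]
So, with overall probability at least $0.9$, we have $\Phi(M_\sigma)\ge1/(Cn\log n)\ge10\tau$. This gives $g(1+4\delta)\le0.2$.

It follows that $|g'(\sigma)|\ge1/(8\delta)$ for some $\sigma\in[1,1+4\delta]$. Differentiating the Gaussian density of $\sigma Z$, and using $2\tr(HH')=|Z|^2-|Z'|^2$, we find
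\[ \sigma g'(\sigma)=\E[\psi(M_\sigma)(|Z|^2-n^2)]=2\,\E[\psi(M_\sigma)\tr(HH')]. \qedhere \]
\end{proof}

\subsection{Entropy Estimates}\label{ssec:entropy}

The next lemma says that an inner product cannot be predicted well without a lot of information about its factors.

\begin{lemma}\label{L:variance}
Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb{R}^\nu$ that are also conditionally independent given $\cF$. Then
\[ \E\bigl(\E[\xi\cdot\xi'\mid\cF]\bigr)^2\le2I(\xi;\cF)+2I(\xi';\cF). \]
\end{lemma}

\begin{proof}
Let $\Sigma,\Sigma'$ be the conditional covariance matrices. By conditional independence and the inequality $t\ge1+\log t$,
\[ \Var(\xi\cdot\xi'\mid\cF)\ge\tr(\Sigma\Sigma')\ge\nu+\log\det\Sigma+\log\det\Sigma'. \]
Gaussian laws maximize entropy for a given covariance, so $\E\log\det\Sigma\ge-2I(\xi;\cF)$, and likewise for $\Sigma'$. Take expectations and subtract from $\Var(\xi\cdot\xi')=\nu$.
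\end{proof}

We now hide a GUE matrix between the two sides. Fix $N\ge n$ and $0<\eta\le1/3$. Let $Y$ be a Haar distributed $N\times n$ isometry, and let $G$ be an independent standard Gaussian vector in $\C^{N\times n}$. Write $Y^*G=H+iS$ with $H,S$ Hermitian. Then $H$ and $S$ are GUE matrices, and $H,S,Y$ are independent. Put
\begin{equation}\label{Eq:pair}
X=G-i(1-\eta)YS,\qquad\text{so that}\qquad Y^*X=H+i\eta S.
\end{equation}
We call $(X,Y)$ a \emph{hiding pair} for $H$. The purpose of $\eta$ is to make $Y^*X$ nearly Hermitian. The price is that $X$ and $Y$ are dependent, and the following proof has to account for this dependence exactly.

\begin{lemma}\label{L:hide}
Let $X=(X_b)$ and $Y=(Y_b)$ consist of $B$ independent hiding pairs for $H=(H_b)$, and put $\nu=Bn^2$. Let $L\ge1$ be an integer with $\alpha=Ln/N\le1/4$. Suppose one party holds $X$ and another holds $Y$, each may use private randomness, and they exchange a transcript $\Pi$ of at most $c$ bits. Then
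\[ I(H;Y,\Pi)\le\nu\,(2\rho+\sqrt\rho),\qquad\text{where}\quad\rho=\frac{2c}{L\nu}+\eta^2+5\alpha\log\frac1\eta. \]
\end{lemma}

\begin{proof}
Given $Y$, the vector $X$ is Gaussian, with variance $\eta^2$ in $\nu$ real directions and variance $1$ in the others. Therefore
\[ \cD(X)+I(X;Y)=\cD(X\mid Y)=D_0:=\nu\Bigl(\log\frac1\eta-\frac{1-\eta^2}{2}\Bigr). \]
Also $I(X;Y\mid\Pi)\le I(X;Y)$. Indeed, if a message $\mu$ is computed from $X$, private randomness and the earlier transcript $\pi$, then
\[ I(X;Y\mid\pi,\mu)\le I(X,\mu;Y\mid\pi)=I(X;Y\mid\pi), \]
and the same holds for a message computed from $Y$.

\emph{Copies of $Y$.} Given $(X,\Pi)$, draw $Y^1,\dots,Y^L$ independently from the conditional law of $Y$, and let $\cG=(\Pi,Y^1,\dots,Y^L)$. Each triple $(X,Y^j,\Pi)$ has the law of $(X,Y,\Pi)$. By conditional independence, $I(X;Y^1,\dots,Y^L\mid\Pi)\le L\,I(X;Y\mid\Pi)$. Hence
\begin{equation}\label{Eq:budget}
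\cD(X\mid\cG)\le\cD(X)+c+L\,I(X;Y)\le c+LD_0.
\end{equation}

\emph{The copies are nearly orthogonal.} Let $\Gamma_b$ be the Gram matrix of the $Ln$ columns of $Y_b^1,\dots,Y_b^L$, and put $\gamma=-n\sum_b\E\log\det\Gamma_b$. We claim that
\begin{equation}\label{Eq:gram}
\gamma\le2\alpha(c+D_0)+2\alpha L\nu\log3.
\end{equation}
Suppose first that the $Y^j_b$ were independent and Haar distributed. The determinant of $\Gamma_b$ is the product of the squared distances from each column to the span of the earlier ones. Given the earlier columns, such a factor is either $1$ or has a $\mathrm{Beta}(a,a')$ law, with integers $a\ge N-Ln\ge3N/4$ and $a'\le Ln$. Its moment of order $-N/2$ is
\[ \prod_{i=0}^{a'-1}\frac{a+i}{a+i-N/2}\le3^{Ln}. \]
So under the product Haar measure, $\prod_b(\det\Gamma_b)^{-N/2}$ has mean at most $3^{B(Ln)^2}$. By convexity, the true law of $(Y^1,\dots,Y^L)$ has relative entropy at most $L\,I(Y;X,\Pi)\le L(c+D_0)$ with respect to that measure. The variational formula for relative entropy now gives
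\[ \frac{N\gamma}{2n}\le L(c+D_0)+B(Ln)^2\log3, \]
which is Equation (\ref{Eq:gram}).

\emph{Orthogonalization.} Write $(Y_b^j)^*X_b=H_b^j+iS_b^j$ with $H_b^j,S_b^j$ Hermitian. Collect the orthonormal real coordinates of all the $S_b^j$ in a vector $\mathbf{S}$, and those of all the $H_b^j$ in a vector $\mathbf{H}$. Given $\cG$, the entries of $(\mathbf{S},\mathbf{H})$ are $2L\nu$ real linear functionals of $X$. Each has norm $1$, and their Gram determinant is $\prod_b(\det\Gamma_b)^{2n}$. The Gram--Schmidt process yields orthonormal functionals $(\xi_1,\xi_2)$, with $L\nu$ entries in each block, such that
\[ (\mathbf{S},\mathbf{H})=Q\,(\xi_1,\xi_2). \]
Here $Q$ is lower triangular and determined by $\cG$, its diagonal entries lie in $(0,1]$, and $\E\log\det Q=-\gamma$. It follows that
\begin{equation}\label{Eq:jacobian}
h(\xi_1\mid\cG)\le h(\mathbf{S}\mid\cG)+\gamma,\qquad h(\mathbf{H}\mid\xi_1,\cG)\ge h(\xi_2\mid\xi_1,\cG)-\gamma.
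\end{equation}

Each entry of $\mathbf{S}$ has variance $\eta^2$, so $h(\mathbf{S}\mid\cG)\le\frac{L\nu}2\log(2\pi e\eta^2)$. By Equations (\ref{Eq:D}) and (\ref{Eq:jacobian}),
\[ \cD(\xi_1\mid\cG)\ge LD_0-\tfrac12L\nu\eta^2-\gamma. \]
Thus $\xi_1$ uses up nearly all of the term $LD_0$ in Equation (\ref{Eq:budget}). By the chain rule and data processing,
\[ \cD(\xi_2\mid\xi_1,\cG)\le\cD(X\mid\cG)-\cD(\xi_1\mid\cG)\le c+\tfrac12L\nu\eta^2+\gamma\le L\nu\rho, \]
where the last step uses Equation (\ref{Eq:gram}). The last step also shows that $\gamma\le L\nu\rho$.

\emph{Conclusion.} Let $s=\E|\xi_2|^2/(L\nu)$. Since $h(\xi_2\mid\xi_1,\cG)\le\frac{L\nu}2\log(2\pi es)$, the preceding bound gives $s-1-\log s\le2\rho$. This implies $1-s\le2\sqrt\rho$. By Equation (\ref{Eq:D}),
\[ h(\xi_2\mid\xi_1,\cG)\ge L\nu\bigl(\tfrac12\log2\pi e-\rho-\sqrt\rho\bigr). \]
Finally, subadditivity of entropy and Equation (\ref{Eq:jacobian}) give
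\[ L\,h(H\mid Y,\Pi)\ge h(\mathbf{H}\mid\xi_1,\cG)\ge L\nu\bigl(\tfrac12\log2\pi e-2\rho-\sqrt\rho\bigr). \]
Since $h(H)=\frac\nu2\log2\pi e$, the lemma follows.
\end{proof}

\subsection{The Lower Bound}\label{ssec:lower}

We begin with the term $d$, and with the passage from constant accuracy to high accuracy.

\begin{lemma}\label{L:refine}
Let $\epsilon\le1/8$. Then $\cC_e\ge d$. Moreover, there is a protocol that sends $O(\cC_e\log^2d)$ bits across $e$ and has the following property. On every $\kappa$-admissible system, the transcript determines a vector that is within $d^{-8}$ of $\vec{x}^S$ with probability at least $1-d^{-11}$.
\end{lemma}

\begin{proof}
Give the large side the equations $x_i=b_i$ for $i\le\lceil d/2\rceil$, where $(b_i)$ is uniform in the unit ball. Place the equations $x_i=0$ for the remaining $i$ at other nodes. For each value of the randomness, a node on the small side has at most $2^{\cC_e}$ possible outputs. Comparing volumes gives $2^{\cC_e}8^{-d}\ge2/3$, so $\cC_e\ge d$.

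For the second claim, run an optimal protocol $O(\log d)$ times. The large side applies majority selection and sends a rounded copy of the result, using $O(d\log d)$ bits. Except with probability $d^{-13}$, both sides now hold the same vector $\vec{x}$, within $1/2$ of $\vec{x}^S$. Each side can compute its own entries of $2(\vec{b}-A\vec{x})$, and the system with this right-hand side is again $\kappa$-admissible. Repeat this $\lceil8\log_2d\rceil$ times.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{Th:main}]
Since $\cC_e$ is nondecreasing in $\kappa$, we may assume $\kappa\le\sqrt{kd}$. Put $\Lambda=\log d$ and
\[ n=\Bigl\lfloor\frac{\kappa\sqrt{k/d}}{\Lambda^9}\Bigr\rfloor. \]
If $d$ is bounded or $n<\Lambda$, the bound $\cC_e\ge d$ suffices. So assume that $d$ is large and $n\ge\Lambda$. Take $\tau,J,\cA,f,\psi,\sigma$ from Subsection \ref{ssec:detect}, and set
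\[ L=\lceil d/k\rceil,\qquad N=nL\lceil\Lambda^6\rceil,\qquad B=\Bigl\lfloor\frac d{8JN}\Bigr\rfloor,\qquad\eta=d^{-10}. \]
Since $n\le k/\Lambda^9$, we have $JN=O(d/\Lambda)$. Hence $B\ge d/(16JN)$.

\emph{The system.} For each $b\le B$, take hiding pairs $(X_b,Y_b)$ for $H_b$ and $(X_b',Y_b')$ for $H_b'$, all independent. Give $X_b,Y_b'$ to the small side and $Y_b,X_b'$ to the large side. They form, respectively, the $2N\times n$ matrices
\[ U_b=\begin{pmatrix}X_b/\sqrt N\\Y_b'\end{pmatrix},\qquad V_b=\begin{pmatrix}Y_b\\X_b'/\sqrt N\end{pmatrix}. \]
Put $\theta=\sigma^{-1}\sqrt{2n/N}$, and define
\[ \widetilde M_b=\theta^{-1}U_b^*V_b-I,\qquad M_b=\sigma(H_b+H_b')/\sqrt{2n}-I. \]
By the standard tail bound for the norm of a Gaussian matrix, the matrix $G$ in Equation (\ref{Eq:pair}) has $\|G\|\le10\sqrt N$ except with probability $e^{-N}$. As $N\ge\Lambda^7$, outside an event of probability $d^{-11}$ we have, for all $b$,
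\begin{equation}\label{Eq:good}
\|U_b\|,\|V_b\|\le C,\qquad\|\widetilde M_b-M_b\|\le C\eta\sqrt d.
\end{equation}

For each $b$ introduce unknowns $w_b\in\C^{4JN}$ and $z_b\in\C^{2Jn}$, and the equations
\begin{align}
w_b-(I_{2J}\otimes V_b)\cA_2z_b&=0,\label{Eq:large}\\
\cA_1(I_{2J}\otimes U_b^*)w_b+\theta\cA(-I)z_b&=\theta f.\label{Eq:small}
\end{align}
The large side knows the $4JNB\le d/2$ equations in (\ref{Eq:large}). The small side knows the $2JnB\le k/4$ equations in (\ref{Eq:small}). So each side can place its equations at its own nodes. Together they form a square system with at most $d$ unknowns. For each remaining unknown, place the equation $x_i=0$ at an unused node, and give zero rows to any nodes left over.

By Equation (\ref{Eq:affine}), eliminating $w_b$ leaves $\theta\cA(\widetilde M_b)z_b=\theta f$. Assume Equation (\ref{Eq:good}). Since $\tau\ge d^{-2}$, Lemma \ref{L:system} gives $\|\cA(\widetilde M_b)^{-1}\|\le2/\tau$ and
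\begin{equation}\label{Eq:read}
|f^*z_b-\tau/\Phi(M_b)|\le C\|f\|^2\tau^{-2}\eta\sqrt d\le d^{-5}.
\end{equation}
The matrix of the whole system has norm $O(1)$, because $\theta\|K\|=O(1)$. The triangular factors in the elimination of $w_b$ have inverses of norm $O(1)$. So the reciprocal of the smallest singular value is at most
\[ \frac C{\theta\tau}\le C\Lambda^5n\sqrt{d/k}\le\frac{C\kappa}{\Lambda^4}. \]
The solution has norm at most $d^2$. After dividing the equations by an absolute constant and the solution by $d^2$, we obtain a $\kappa$-admissible system.

\emph{What the solution reveals.} Run the protocol of Lemma \ref{L:refine}. Let $R$ be its shared randomness and $\Pi$ its transcript, of at most $c=O(\Lambda^2\cC_e)$ bits. Put
\[ \Psi=\sum_b\bigl(\psi(M_b)-\E\psi(M_b)\bigr),\qquad T=\sum_b\tr(H_bH_b'),\qquad\nu=Bn^2. \]
The blocks are independent, so $\E\Psi^2\le B$ and $\E T^2=\nu\le d^2$. By Lemma \ref{L:detect}, $|\E\Psi T|\ge Bn/(16\Lambda)$.

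Substitute the computed $z_b$ into $\operatorname{Re}f^*z_b$, and truncate to $[0,1]$. By Equation (\ref{Eq:read}), except with probability $d^{-10}$, this gives every $\psi(M_b)$ to within $2d^{-5}$. Hence there is a function $\widehat\Psi$ of $\Pi$ with $\E(\widehat\Psi-\Psi)^2\le9d^{-8}$. Let $\cF$ consist of $R$, $\Pi$, and all the isometries $Y_b$ and $Y_b'$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Eq:reveals}
\E\bigl(\E[T\mid\cF]\bigr)^2\ge\frac{(\E\widehat\Psi T)^2}{\E\widehat\Psi^2}\ge\frac\nu{C\Lambda^2}.
\end{equation}

\emph{What the transcript can reveal.} Write $X,Y,H,X',Y',H'$ for the tuples indexed by $b$. Given $(R,Y,Y')$, the tuples $X$ and $X'$ are independent and are held by opposite sides. The event that $\Pi$ takes a given value is then the intersection of an event depending on $X$ and an event depending on $X'$. So $X$ and $X'$ remain independent given $\cF$, and hence so do $H$ and $H'$. By Lemma \ref{L:variance} and Equation (\ref{Eq:reveals}),
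\begin{equation}\label{Eq:needed}
I(H;\cF)+I(H';\cF)\ge\nu/(C\Lambda^2).
\end{equation}

Now fix $(R,Y')$. Then $X'$ is independent of $(X,Y)$, and serves as private randomness for the side that holds $Y$. Lemma \ref{L:hide} applies, with $\alpha\le\Lambda^{-6}$. Averaging over $(R,Y')$, which is independent of $H$, gives
\[ I(H;\cF)\le\nu(2\rho+\sqrt\rho),\qquad\rho\le\frac{2c}{L\nu}+\frac{51}{\Lambda^5}. \]
The same bound holds for $H'$, with the sides exchanged. Equation (\ref{Eq:needed}) forces $\rho\ge1/(C\Lambda^4)$. As $d$ is large,
\[ c\ge\frac{L\nu}{C\Lambda^4}\ge\frac{Ln^2d}{CJN\Lambda^4}\ge\frac{nd}{C\Lambda^{12}}\ge\frac{\kappa\sqrt{kd}}{C\Lambda^{21}}. \]
Since $c=O(\Lambda^2\cC_e)$ and $\cC_e\ge d$, the proof is complete.
\end{proof}

\subsection{The Busiest Edge}\label{ssec:busiest}

We now restrict all the edges at once. Let $\cC$ be the least $c$ for which some protocol of accuracy $\epsilon$ sends at most $c$ bits across every edge.

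\begin{corollary}\label{C:busiest}
If the tree has $m\ge d\ge3$ nodes and maximum degree $\Delta$, and $\epsilon\le1/8$, then
\[ \frac{d\min\{\kappa,d\}}{C\Delta\log^{23}d}\le\cC\le Cd\min\{\kappa,d\}\log^2\frac{m\kappa}\epsilon. \]
For $\kappa\le d$, the upper bound is attained by Chebyshev iteration carried out by dispersion and pooling.
\end{corollary}

\begin{proof}
Every tree has a node whose removal leaves components of at most $m/2$ nodes. The largest of these has at least $(m-1)/\Delta$ nodes, so some edge has $k\ge d/(2\Delta)$. Theorem \ref{Th:main} gives the lower bound.

For $\kappa\le d$, apply Lemma \ref{L:cheb} at the root, with $\cP\vec{x}=\vec{x}-A^*(A\vec{x}-\vec{b})$ and $s=\kappa$. To evaluate $\cP$, the root disperses a rounded copy of $\vec{x}$. In the pooling stage, each node adds its own term of $A^*(A\vec{x}-\vec{b})$ to the sums received from its children, rounds the result, and passes it up. The partial sums have norm $O(1)$, and there are at most $m$ roundings. So messages of $O(d\log(m\kappa/\epsilon))$ bits give the required accuracy.

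For $\kappa>d$, pool the partial sums of $A^*A$ and $A^*\vec{b}$ once, with total error at most $\epsilon/(8\kappa^2)$, and solve at the root. In both cases the root ends by dispersing its rounded estimate.
\end{proof}

\subsection{Extensions}

The proof of Theorem \ref{Th:main} uses only the number of equations on each side of the edge. It therefore applies unchanged when the nodes hold several equations each, with $m$ and $k$ counting equations instead of nodes. Apart from zero rows, the systems in the lower bound are square and nonsingular. So the lower bound also applies to least squares and minimal norm problems, in any class that contains the $\kappa$-admissible systems.

Two questions are not settled here. First, the protocol of Subsection \ref{ssec:upper} is designed for one edge. We do not claim that a single protocol attains the bound of Theorem \ref{Th:main} on all edges simultaneously, and Corollary \ref{C:busiest} leaves a gap on trees of large degree. Second, the logarithmic factors, including the dependence on $\epsilon$, remain to be determined.

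\section{Examples}

We take $m=d$ and $\epsilon=1/8$, and suppress logarithmic factors. We count communication in vectors, that is, in units of $d$ bits. Table \ref{table:regimes} compares Theorem \ref{Th:main} with the better of the two strategies from the introduction.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|c|c}
Range of $\kappa$ & Optimal & Iterate or send equations\\
\hline
$1\le\kappa\le\sqrt{d/k}$ & $1$ & $\min\{\kappa,k\}$\\
$\sqrt{d/k}\le\kappa\le\sqrt{kd}$ & $\kappa\sqrt{k/d}$ & $\min\{\kappa,k\}$\\
$\sqrt{kd}\le\kappa$ & $k$ & $k$\\
\hline
\end{tabular}
\end{center}
\caption{The number of vectors that cross an edge with $k$ equations on its small side, up to logarithmic factors.}
\label{table:regimes}
\end{table}

\begin{example}
Let $\kappa=d^{1/3}$, and consider a subtree with $k=d^{1/3}$ nodes. Iterating and sending the equations both put $d^{1/3}$ vectors on the edge above it. The optimal protocol uses only polylogarithmically many. For this edge, solving the system costs little more than announcing the answer.
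\end{example}

\begin{example}
Let $\kappa=\sqrt d$. Then every edge requires about $\sqrt k$ vectors. In a complete binary tree, the edge above a subtree of height $j$ requires about $2^{j/2}$ vectors, so the requirement doubles every two levels on the way to the root. At the edges next to the root it matches the cost of Chebyshev iteration.
\end{example}

\begin{example}
Let $\kappa=d$. Then every edge requires about $k$ vectors. No exchange of estimates, however they are encoded and however many rounds are used, saves more than logarithmic factors over sending the equations of the small side across the edge.
\end{example}

\end{document}
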